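\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\setlist{noitemsep,topsep=3pt}

\newcommand{\Luka}{\L{}ukasiewicz}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\sI}{\mathbb{I}}
\newcommand{\sN}{\mathbb{N}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\sZ}{\mathbb{Z}}
\newcommand{\mv}{\mathcal{MV}}
\newcommand{\dmv}{\mathcal{DMV}}
\newcommand{\rmv}{\mathcal{RMV}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\der}[1]{\mathrel{\overset{#1}{\sim}}}

\title{Complete Identification of Deep ReLU Networks\\ through Finite Truth Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
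\maketitle

\noindent\textbf{\textit{Abstract}}
Zhang and B\"olcskei showed that two ReLU networks with integer weights and biases that realize the same $[0,1]$-valued function on the unit cube can be derived from each other by the axioms of many-valued (MV) logic. Their proof obtains the derivation from Chang's completeness theorem. We give a short proof that starts from the axioms and cites no completeness theorem. As in Boolean logic, both formulae are expanded over one finite truth table. The table is built by repeating a single move, which replaces two elements by their two differences and their meet, and a count of sign conflicts shows that the process stops. The argument needs no prime ideals, ordered groups, linear programming duality, or triangulations. The same tables yield the identification theorems for finite input domains, rational weights, and real weights.

\section{Introduction}

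\subsection{Background and statement of the problem}

Many different ReLU networks realize the same function, and the identification problem asks for a list of rules that accounts for all such coincidences. Zhang and B\"olcskei~\cite{ZB} found such a list in \Luka{} logic. This paper gives a simpler proof of their result. We first recall the setting.

Let $\rho(t)=\max\{0,t\}$. A \emph{ReLU network} $\gN$ is a sequence of affine maps $A_1,\ldots,A_L$, the last one scalar-valued, whose coefficients are its weights and biases. It realizes $\ang{\gN}=A_L\circ\rho\circ\cdots\circ\rho\circ A_1$, with $\rho$ acting on each coordinate. A \emph{\Luka{} formula} is built from variables and the constants $0,1$ by the connectives $\oplus,\odot,\lnot$.

\begin{defn}[\cite{Chang58}, numbered as in \cite{ZB}]
An \emph{MV algebra} is a structure $(M,\oplus,\odot,\lnot,0,1)$ satisfying the following set $\mv$ of axioms.
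\begin{center}
\begin{tabular}{llll}
Ax.~1 & $x\oplus y=y\oplus x$ & Ax.~1$'$ & $x\odot y=y\odot x$\\
Ax.~2 & $x\oplus(y\oplus z)=(x\oplus y)\oplus z$ & Ax.~2$'$ & $x\odot(y\odot z)=(x\odot y)\odot z$\\
Ax.~3 & $x\oplus\lnot x=1$ & Ax.~3$'$ & $x\odot\lnot x=0$\\
Ax.~4 & $x\oplus1=1$ & Ax.~4$'$ & $x\odot0=0$\\
Ax.~5 & $x\oplus0=x$ & Ax.~5$'$ & $x\odot1=x$\\
Ax.~6 & $\lnot(x\oplus y)=\lnot x\odot\lnot y$ & Ax.~6$'$ & $\lnot(x\odot y)=\lnot x\oplus\lnot y$\\
Ax.~7 & $x=\lnot\lnot x$ & Ax.~8 & $\lnot0=1$\\
Ax.~9 & $(x\odot\lnot y)\oplus y=(y\odot\lnot x)\oplus x$ & Ax.~9$'$ & $(x\oplus\lnot y)\odot y=(y\oplus\lnot x)\odot x$
\end{tabular}
\end{center}
\end{defn}

The value of a formula $\tau$ at $a\in M^n$ is denoted $\tau^M(a)$. The standard MV algebra $\sI$ is $[0,1]$ with $x\oplus y=\min\{1,x+y\}$, $x\odot y=\rho(x+y-1)$, and $\lnot x=1-x$, and $\tau^\sI$ is the \emph{truth function} of $\tau$.

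For a set $\gE$ of axioms, $\tau\der{\gE}\tau'$ means that $\tau$ can be turned into $\tau'$ in finitely many steps, each exchanging one side of a substitution instance of an axiom for the other at one occurrence. The extraction algorithm of~\cite{nn2mv,ZB}, recalled in Section~\ref{sec:ext}, attaches to a network $\gN$ a formula $\tau_\gN$, written $[\mathtt{ext}(\gN)]$ in~\cite{ZB}. The relation $\gN_1\der{\gE}\gN_2$ of~\cite{ZB} holds, by definition, exactly when $\tau_{\gN_1}\der{\gE}\tau_{\gN_2}$. The task is to deduce it from $\ang{\gN_1}=\ang{\gN_2}$.

\subsection{Where the difficulty lies}

It is easy to check that $\tau_\gN$ has truth function $\ang{\gN}$. The proof in~\cite{ZB} then quotes Chang's completeness theorem, which says that formulae with equal truth functions are interderivable. That theorem carries the whole difficulty, so a simpler proof of identification has to contain a simpler proof of completeness.

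Rose and Rosser~\cite{RR} gave the first published proof of completeness, by a long syntactic argument. Chang~\cite{Chang59} proceeds in three stages. He reduces to totally ordered MV algebras by means of prime ideals, embeds these in ordered abelian groups, and transfers the question to the rationals by model theory. The elementary proof of Cignoli and Mundici~\cite{CM,CDM} and the proof of Botur and Paseka~\cite{BP} also pass through totally ordered algebras, and replace model theory by arguments about linear inequalities, Farkas' lemma in the latter case. Panti~\cite{Panti} instead argues geometrically, using Schauder hats over unimodular triangulations and the refinement lemma of De~Concini and Procesi~\cite{DP}.\footnote{The short argument in the preprint~\cite{DF} would give every unprovable formula a countermodel with values in $\{0,\frac12,1\}$. This is impossible, since $\lnot(x\oplus x\oplus x)\oplus x\oplus x$ equals $1$ on that set and $\frac23$ at $x=\frac13$. We therefore leave it out of the comparison.}

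\subsection{Complete identification via truth tables}

Two equivalent Boolean formulae are interderivable because each can be rewritten as a sum over the rows of their common truth table. We follow the same plan, in three steps.

\begin{itemize}
\item[(i)] \emph{Extraction.} The truth function of $\tau_\gN$ is $\ang{\gN}$ (Lemma~\ref{lem:ext}).
\item[(ii)] \emph{Splitting.} Inside an arbitrary MV algebra we build a finite table whose rows pair an element $d_i$ with an integer vector $p_i$. We split rows until $d_i\wedge d_j=0$ whenever one of finitely many given linear forms has opposite signs at $p_i$ and $p_j$ (Lemma~\ref{lem:split}).
\item[(iii)] \emph{Expansion.} Every formula up to a given length is then a sum of multiples of the $d_i$, with coefficients read off its truth function (Propositions~\ref{prop:diff} and~\ref{prop:table}).
\end{itemize}

We apply the last two steps to the algebra $M_\gE$ of formulae modulo $\der{\gE}$, where $\gE\supseteq\mv$. The connectives are well defined on classes because a derivation can be carried out inside any larger formula, and $M_\gE$ satisfies $\gE$ by construction. If $a_l$ is the class of $x_l$, then $\tau^{M_\gE}(a)$ is the class of $\tau$.

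The following is the main theorem of~\cite{ZB}. It is stated there for non-degenerate networks, a hypothesis that this implication does not need.

\begin{theorem}\label{thm:main}
If two ReLU networks $\gN_1,\gN_2$ with integer weights and biases realize the same function $[0,1]^n\to[0,1]$, then $\gN_1\der{\mv}\gN_2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ext}, $\tau_{\gN_1}$ and $\tau_{\gN_2}$ have the same truth function. Proposition~\ref{prop:table}, applied in $M_\mv$ to these two formulae, therefore expresses their classes by the same sum~\eqref{eq:dnf}.
\end{proof}

The converse holds by Lemma~\ref{lem:ext}, because $\sI$ satisfies the axioms.

The closest earlier proof is Panti's, and several of our ingredients are known. Sums like~\eqref{eq:dnf} are familiar from Mundici's normal form in terms of Schauder hats~\cite{Mundici}. The splitting move is the algebraic form of subdividing an edge, used in~\cite{Panti} and, for lattice-ordered groups, in~\cite{Marra,CabM}. Its termination is proved by a descent of the kind used in~\cite{DP}. The arithmetic of Section~\ref{sec:arith} is standard~\cite{CDM,DvP}. The simplification is that the $d_i$ need not be the hats of a triangulation. It is enough to remember that they add up to the variables and to know which \emph{pairs} of them are disjoint. Complexes, unimodularity, and common refinements then drop out, and the construction can start from the variables themselves. Sections~\ref{sec:arith} and~\ref{sec:tables} contain the entire completeness argument, including every consequence of the axioms that it uses.

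\paragraph*{Paper organization.}
Section~\ref{sec:ext} treats step~(i). Section~\ref{sec:arith} collects the arithmetic for steps~(ii) and~(iii), which are carried out in Section~\ref{sec:tables}. Section~\ref{sec:more} proves the three further identification theorems of~\cite{ZB}, and Section~\ref{sec:end} explains how to read off an explicit derivation.

\section{From ReLU networks to formulae}\label{sec:ext}

We recall extraction and verify it. Let $\gN$ have integer weights and biases and map $[0,1]^n$ into $[0,1]$. Let $\sigma(t)=\rho(t)-\rho(t-1)$, the truncation of $t$ to $[0,1]$.

\emph{Step~I} goes through the hidden layers, beginning next to the input. A node $\rho(f)$, with $f$ affine in the $d$ outputs of the already converted preceding layer, is replaced by the nodes $\sigma(f),\ldots,\sigma(f-k+1)$, where $k=\max\{1,\lceil\max_{[0,1]^d}f\rceil\}$. Each inherits the outgoing weights of the old node. Finally, $\sigma$ is applied at the output.

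\emph{Step~II} labels each node $\sigma(f)$ by a formula $E(f)$, using a recursion that goes back to~\cite{RR}. Put $E(f)=1$ if $f\geq1$ on the cube and $E(f)=0$ if $f\leq0$ on the cube. Otherwise let $x_l$ be the first variable with a nonzero coefficient $m$ in $f$, and put
\begin{equation}\label{eq:E}
E(f)=\begin{cases}
(E(f-x_l)\oplus x_l)\odot E(f-x_l+1), & m>0,\\
\lnot E(1-f), & m<0,
\end{cases}
\end{equation}
shortening $0\oplus\tau$ and $\tau\odot1$ to $\tau$. The first case lowers the sum of the absolute values of the coefficients of the variables, and the second leads to the first, so the recursion ends.

\emph{Step~III} substitutes the labels into one another, layer by layer. The result is $\tau_\gN$.

\begin{lem}\label{lem:ext}
On the unit cube, $E(f)^\sI=\sigma(f)$ and $\tau_\gN^\sI=\ang{\gN}$.
\end{lem}

\begin{proof}
The first claim follows along~\eqref{eq:E} from $\sigma(t)=1-\sigma(1-t)$ and
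\begin{equation}\label{eq:RR}
\sigma(t+y)=(\sigma(t)\oplus y)\odot\sigma(t+1),\qquad t\in\sR,\ y\in[0,1].
\end{equation}
Both sides of~\eqref{eq:RR} equal $\min\{1,t+y\}$ if $t\geq0$, and $\rho(t+y)$ if $t<0$. Step~I preserves the realized function, because the output lies in $[0,1]$ and the telescoping sum
\begin{equation}\label{eq:tele}
\sigma(t)+\sigma(t-1)+\cdots+\sigma(t-k+1)=\rho(t)-\rho(t-k)
\end{equation}
equals $\rho(t)$ for $t\leq k$. Substituting formulae composes their truth functions, which gives the second claim.
\end{proof}

\section{Sums and disjointness in MV algebras}\label{sec:arith}

Fix an MV algebra $M$ and write $x\ominus y=x\odot\lnot y$ and $x\wedge y=x\ominus(x\ominus y)$. In $\sI$ these are $\rho(x-y)$ and $\min\{x,y\}$. We use the axioms other than Ax.~9 and~9$'$ without comment. They give at once
\begin{equation}\label{eq:minus}
x\ominus x=0\ominus x=0,\qquad (x\ominus y)\ominus z=x\ominus(y\oplus z)=(x\ominus z)\ominus y.
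\end{equation}

\begin{defn}
The \emph{sum} $x+y$ is defined if $x\odot y=0$, and then equals $x\oplus y$. The elements $x,y$ are \emph{disjoint}, written $x\perp y$, if $x\wedge y=0$.
\end{defn}

Writing an element as a sum includes the assertion that the sum is defined.

\begin{lem}\label{lem:sum}
For all $x,y,z\in M$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $x\wedge y=y\wedge x$ and $x=(x\wedge y)+(x\ominus y)$;
\item if $x+y$ is defined, then $(x+y)\ominus y=x$;
\item if $(x+y)+z$ is defined, then so is $x+(y+z)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $x\wedge y=(y\oplus\lnot x)\odot x$, which is symmetric by Ax.~9$'$. For $w=x\ominus y$ we have $(x\ominus w)\odot w=0$ and $w\ominus x=0$, so Ax.~9 gives $(x\ominus w)+w=(w\ominus x)\oplus x=x$.

(b) Ax.~9$'$ with $\lnot y$ in place of $y$ gives $(x\oplus y)\ominus y=\lnot(x\odot y)\odot x=x$.

(c) Let $s=x+y$, so that $s\odot z=0$. By (b), $y\odot z=s\odot\lnot x\odot z=0$. Using (b) twice more, $x\odot(y+z)=s\odot\lnot y\odot(y+z)=s\odot z=0$.
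\end{proof}

By (c) and commutativity, a defined finite sum may be reordered and rebracketed freely, and all its subsums are defined. We write $kx$ for the sum of $k\in\sN_0$ copies of $x$, the empty sum being $0$. From (b) and~\eqref{eq:minus} we obtain, for defined sums,
\begin{equation}\label{eq:cancel}
(c+x)\ominus(c+y)=x\ominus y,\qquad\qquad x+y=0\implies x=0.
\end{equation}

\begin{lem}\label{lem:perp}
Disjointness is symmetric, and for all $x,y,z\in M$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $x\perp y$ if and only if $x\ominus y=x$;
\item if $y+z$ is defined, then $x\perp(y+z)$ if and only if $x\perp y$ and $x\perp z$;
\item $(x\ominus y)\perp(y\ominus x)$.
\end{enumerate}
\end{lem}

\begin{proof}
Symmetry and (a) follow from Lemma~\ref{lem:sum}(a) and $x\ominus x=0$.

(b) Let $s=y+z$. If $x\perp y$ and $x\perp z$, then $x\ominus s=(x\ominus y)\ominus z=x$. If $x\perp s$, then $y\ominus x=(s\ominus z)\ominus x=(s\ominus x)\ominus z=s\ominus z=y$, and likewise for $z$.

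(c) Write $x=c+x'$ and $y=c+y'$ with $c=x\wedge y$, $x'=x\ominus y$, and $y'=y\ominus x$. By~\eqref{eq:cancel}, $x'\ominus y'=x\ominus y=x'$.
\end{proof}

\section{Constructing truth tables}\label{sec:tables}

\subsection{Splitting rows}

Fix $a=(a_0,\ldots,a_n)\in M^{n+1}$.

\begin{defn}[Tables and conflicts]
A \emph{table} for $a$ is a finite family of \emph{rows} $(d_i,p_i)$, with $d_i\in M$ and $p_i=(p_{i0},\ldots,p_{in})\in\sN_0^{n+1}\setminus\{0\}$, such that
\begin{equation}\label{eq:table}
a_l=\sum_i p_{il}\,d_i,\qquad l=0,\ldots,n.
\end{equation}
Rows $i$ and $j$, not necessarily distinct, \emph{overlap} if $d_i\not\perp d_j$. A \emph{conflict} of a linear form $\lambda$ is a pair $(i,j)$ of overlapping rows with $\lambda(p_i)>0>\lambda(p_j)$. Its \emph{size} is $\lambda(p_i)-\lambda(p_j)$.
\end{defn}

\begin{lem}\label{lem:split}
Given finitely many linear forms with integer coefficients, there is a table for $a$ in which none of them has a conflict.
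\end{lem}

\begin{proof}
Start from the rows $(a_l,e_l)$, where $e_0,\ldots,e_n$ are the unit vectors. To \emph{split} two distinct rows $i,j$, replace them by
\[
(d_i\ominus d_j,\ p_i),\qquad (d_j\ominus d_i,\ p_j),\qquad (d_i\wedge d_j,\ p_i+p_j).
\]
The first two keep the names $i$ and $j$, and the third is called $*$. By Lemma~\ref{lem:sum}(a), this only regroups the sums~\eqref{eq:table}, so the result is a table. By Lemma~\ref{lem:perp}(b),(c):
\begin{enumerate}[label=(S\arabic*),leftmargin=3.5em]
\item rows $i$ and $j$ do not overlap after the split;
\item two rows other than $*$ overlap only if they did before;
\item $*$ overlaps a row $k\neq *$ only if $k$ previously overlapped both $i$ and $j$.
\end{enumerate}

\emph{A form $\lambda$ without conflicts acquires none through a split.} By (S2), a new conflict would involve $*$. If it is $(*,k)$, then $\lambda(p_i)+\lambda(p_j)>0$, so one of these two numbers is positive, and by (S3) either $(i,k)$ or $(j,k)$ was a conflict. The case $(k,*)$ is symmetric. We may therefore treat the forms one after another.

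\emph{The conflicts of one form $\lambda$ can be removed.} Split a conflict $(i,j)$ of the largest size $S$. It disappears by (S1). Since $\lambda(p_j)<\lambda(p_*)<\lambda(p_i)$, (S3) shows that any new conflict $(*,k)$ is smaller than the former conflict $(i,k)$, and any new conflict $(k,*)$ is smaller than the former conflict $(k,j)$. Thus the number of conflicts of size $S$ drops, and no larger one appears. Sizes are positive integers, so repeating this step removes all conflicts of $\lambda$.
\end{proof}

\subsection{Expanding formulae over a table}

A \emph{difference term} $t$ is built from $x_0,\ldots,x_n$ by $\ominus$ alone, and $|t|$ is its number of variable occurrences. It has a value $t(a)\in M$. Reading $u\ominus v$ as $\rho(u-v)$, it also has a value $t(p)\geq0$ at every nonnegative vector $p$, and $t(up)=u\,t(p)$ for $u\geq0$.

\begin{prop}\label{prop:diff}
For every $N$ there is a table for $a$ such that
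\begin{equation}\label{eq:expand}
t(a)=\sum_i t(p_i)\,d_i\qquad\text{for all difference terms $t$ with $|t|\leq N$.}
\end{equation}
\end{prop}

\begin{proof}
Let $\|\lambda\|$ be the sum of the absolute values of the coefficients of $\lambda$. Apply Lemma~\ref{lem:split} to all integer forms with $\|\lambda\|\leq N$. We prove~\eqref{eq:expand} by induction on $t$, together with the following claim: if rows $i,j$ overlap, then some integer form $\lambda$ with $\|\lambda\|\leq|t|$ agrees with $t$ at both $p_i$ and $p_j$. For a variable the claim is clear and~\eqref{eq:expand} is~\eqref{eq:table}.

Let $t=s\ominus s'$ and $v_i=s(p_i)-s'(p_i)$. If $i,j$ overlap, then by induction $v_i=\lambda(p_i)$ and $v_j=\lambda(p_j)$ for an integer form with $\|\lambda\|\leq|s|+|s'|=|t|$. This form has no conflict, so $v_i,v_j$ are both $\geq0$ or both $\leq0$. Hence $t$ agrees with $\lambda$ at both points or with $0$ at both points, which proves the claim. Now put
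\[
c=\sum_i\min\{s(p_i),s'(p_i)\}\,d_i,\qquad P=\sum_i\rho(v_i)\,d_i,\qquad Q=\sum_i\rho(-v_i)\,d_i.
\]
Regrouping the expansions of $s$ and $s'$ gives $s(a)=c+P$ and $s'(a)=c+Q$. We have just seen that $v_i>0>v_j$ forces $d_i\perp d_j$, so $P\perp Q$ by Lemma~\ref{lem:perp}(b). By~\eqref{eq:cancel} and Lemma~\ref{lem:perp}(a), $t(a)=P\ominus Q=P$, which is~\eqref{eq:expand}.
\end{proof}

Taking $a_0=1$ turns the vectors $p_i$ into points of the cube. Write $I_u=\{0,\frac1u,\ldots,1\}$ for $u\in\sN$.

\begin{prop}[Finite truth tables]\label{prop:table}
Let $a\in M^n$ and let $\Phi$ be a finite set of \Luka{} formulae in $x_1,\ldots,x_n$. There are finitely many $d_i\in M\setminus\{0\}$, $u_i\in\sN$, and $z_i\in I_{u_i}^n$ such that $\sum_iu_id_i=1$ and, for all $\tau,\tau'\in\Phi$,
\begin{gather}
\tau^M(a)=\sum_i\bigl(u_i\,\tau^\sI(z_i)\bigr)\,d_i,\label{eq:dnf}\\
\tau^M(a)=\tau'^M(a)\iff\tau^\sI(z_i)=\tau'^\sI(z_i)\text{ for all }i.\label{eq:test}
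\end{gather}
\end{prop}

\begin{proof}
Use $0=1\ominus1$, $\lnot x=1\ominus x$, $x\odot y=x\ominus\lnot y$, and $x\oplus y=\lnot(\lnot x\ominus y)$, and write $x_0$ for $1$. This converts each $\tau\in\Phi$ into a difference term $t_\tau$ such that $\tau=t_\tau(1,x_1,\ldots,x_n)$ holds in $M$ and in $\sI$. Apply Proposition~\ref{prop:diff} to $(1,a)$, with $N\geq2$ and $N\geq2|t_\tau|$ for all $\tau\in\Phi$, and delete the rows with $d_i=0$. By~\eqref{eq:expand} and the second part of~\eqref{eq:cancel},
\begin{equation}\label{eq:zero}
|t|\leq N\text{ and }t(1,a)=0\implies t(p_i)=0\text{ for all }i.
\end{equation}
For $t=x_l\ominus x_0$ this says $p_{il}\leq p_{i0}$. Hence $p_i=u_i(1,z_i)$ with $u_i=p_{i0}\geq1$ and $z_i\in I_{u_i}^n$, and $\sum_iu_id_i=1$ by~\eqref{eq:table}. As $t_\tau(p_i)=u_i\tau^\sI(z_i)$, we obtain~\eqref{eq:dnf}, and with it the implication from right to left in~\eqref{eq:test}. For the other implication, apply~\eqref{eq:zero} to $t_\tau\ominus t_{\tau'}$ and $t_{\tau'}\ominus t_\tau$.
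\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\begin{exmp}
The initial table for $(1,x)$ has rows $(1,(1,0))$ and $(x,(0,1))$. Splitting them and deleting a zero row leaves $(\lnot x,(1,0))$ and $(x,(1,1))$, the Boolean truth table. The form $x_0-2x_1$ has opposite signs on these two rows. Splitting them gives
\[
(\lnot x\odot\lnot x,\ (1,0)),\qquad (x\odot x,\ (1,1)),\qquad (x\wedge\lnot x,\ (2,1)),
\]
with points $z=0,1,\frac12$. This table suffices for $x\oplus x$, and~\eqref{eq:dnf} reads $x\oplus x=(x\odot x)+2(x\wedge\lnot x)$.
\end{exmp}

\section{Extensions}\label{sec:more}

The three variants of Theorem~\ref{thm:main} in~\cite{ZB} are deduced there from the completeness theorems of Grigolia~\cite{Grigolia}, Gerla~\cite{Gerla}, and Di~Nola and Leu\c{s}tean~\cite{DL}. We obtain them from tables. Throughout, $\gN_1,\gN_2$ map $[0,1]^n$ into $[0,1]$, and $\tau_\nu=\tau_{\gN_\nu}$. We work in $M_\gE$ for the axiom set $\gE$ at hand, with $a_l$ the class of $x_l$. The expressions $\oplus^jx$ and $\odot^jx$ combine $j$ copies of $x$.

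\subsection{Finite input domain}

For $k\in\sN$, the set $\mv_k$ consists of $\mv$, the axiom $\oplus^{k+1}x=\oplus^kx$, and the axioms
\begin{equation}\label{eq:grig}
\odot^{k+1}\bigl(\oplus^j(\odot^{j-1}x)\bigr)=\oplus^{k+1}(\odot^jx),\qquad 1<j<k,\quad j\nmid k.
\end{equation}

\begin{theorem}
If $\gN_1,\gN_2$ have integer weights and biases and agree on $I_k^n$, then $\gN_1\der{\mv_k}\gN_2$.
\end{theorem}

\begin{proof}
Let $q\in[0,1]$ have reduced denominator $j$, with $j$ as in~\eqref{eq:grig}. By B\'ezout's identity, some integer affine function $f$ has $f(q)=1-1/j$. Put $\theta_q=E(f)$. Let $\Phi$ consist of $\tau_1,\tau_2$ and both sides of~\eqref{eq:grig} with $\theta_q(x_l)$ in place of $x$, for all such $q$ and all $l$. Apply Proposition~\ref{prop:table}.

If $u_i>k$, then $(k+1)d_i$ is defined and equals $kd_i$, so $d_i=(k+1)d_i\ominus kd_i=0$, a contradiction. Thus every coordinate of $z_i$ has denominator at most $k$. At $x=1-1/j$ the two sides of~\eqref{eq:grig} take the values $1$ and $0$, so by~\eqref{eq:test} no coordinate of $z_i$ is one of the numbers $q$. Hence all $z_i$ lie in $I_k^n$, where $\tau_1^\sI=\tau_2^\sI$, and~\eqref{eq:test} gives $\tau_1\der{\mv_k}\tau_2$.
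\end{proof}

\subsection{Rational weights}

Here the language has additional connectives $\delta_k$, $k\in\sN$, interpreted on $[0,1]$ by $\delta_kx=x/k$. The set $\dmv$ consists of $\mv$ and
\[
\oplus^k\delta_kx=x,\qquad \delta_kx\odot(\oplus^{k-1}\delta_kx)=0.
\]
Extraction labels a node $\sigma(f)$ by $\bigoplus_{i=0}^{k-1}\delta_kE(kf-i)$, where $k$ is the least common denominator of the weights and bias of $f$. By~\eqref{eq:tele} this label has truth function $\frac1k(\rho(kf)-\rho(kf-k))=\sigma(f)$, so $\tau_\gN$ still has truth function $\ang{\gN}$.

\begin{theorem}
If $\gN_1,\gN_2$ have rational weights and biases and agree on $[0,1]^n$, then $\gN_1\der{\dmv}\gN_2$.
\end{theorem}

\begin{proof}
Working from the inside out, replace each subformula $\delta_k\alpha$ of $\tau_1,\tau_2$ by a new variable $y$, and record the equations $\oplus^ky=\alpha$ and $y\odot(\oplus^{k-1}y)=0$. These equations and the resulting formulae $\tau_1',\tau_2'$ use only $\oplus,\odot,\lnot$. Assign to each $y$ the class of the original subformula it stands for. Then the recorded equations hold in $M_\dmv$, and $\tau_\nu'$ evaluates to the class of $\tau_\nu$.

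Apply Proposition~\ref{prop:table} to $\tau_1',\tau_2'$ and the sides of the recorded equations. By~\eqref{eq:test} these equations hold at every $z_i$. In $[0,1]$ the second equation of each pair says $ky\leq1$, and the first then says $y=\alpha/k$. So the value of $\tau_\nu'$ at $z_i$ is that of $\ang{\gN_\nu}$ at the first $n$ coordinates of $z_i$. These values agree for $\nu=1,2$, and~\eqref{eq:test} finishes the proof.
\end{proof}

\subsection{Real weights}

Now the additional connectives are $\Delta_r$, $r\in[0,1]$, interpreted by $\Delta_rx=rx$. The set $\rmv$ consists of $\mv$ and
\begin{equation}\label{eq:riesz}
\Delta_r(x\ominus y)=\Delta_rx\ominus\Delta_ry,\quad
\Delta_{r\ominus q}x=\Delta_rx\ominus\Delta_qx,\quad
\Delta_r\Delta_qx=\Delta_{rq}x,\quad
\Delta_1x=x.
\end{equation}
In~\eqref{eq:E}, a coefficient $m\in(0,1)$ is removed by $E(f)=(E(f-mx_l)\oplus\Delta_mx_l)\odot E(f-mx_l+1)$, and we represent a constant $b\in(0,1)$ by $\Delta_b1$. By~\eqref{eq:RR}, $\tau_\gN$ again has truth function $\ang{\gN}$.

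We will use tables with real vectors. For $r\geq0$, choose $r_1,\ldots,r_k\in[0,1]$ adding up to $r$, and put $rx=\Delta_{r_1}x+\cdots+\Delta_{r_k}x$ if this sum is defined. The following rules are verified in Appendix~\ref{app:real}.

\begin{lem}\label{lem:real}
In an algebra satisfying $\rmv$, neither the existence nor the value of $rx$ depends on the choice of $r_1,\ldots,r_k$. For $r,s\geq0$, $q\in[0,1]$, and $x+y$ defined,
\[
(r+s)x=rx+sx,\qquad r(x+y)=rx+ry,\qquad r(\Delta_qx)=(rq)x,
\]
where either side is defined if the other is. If $rx$ is defined, then $x\perp z$ implies $rx\perp z$. If $r>0$ and $rx=0$, then $x=0$.
\end{lem}

\begin{theorem}
If $\gN_1,\gN_2$ have real weights and biases and agree on $[0,1]^n$, then $\gN_1\der{\rmv}\gN_2$.
\end{theorem}

\begin{proof}
Express $\tau_1,\tau_2$ through $\ominus$, the $\Delta_r$, and $x_0=1$, and use~\eqref{eq:riesz} to move every $\Delta_r$ inward to the variables. This gives difference terms $t_1,t_2$ in finitely many expressions $\Delta_{r_k}x_{l_k}$, $k=0,\ldots,K$, among which we list $x_0,\ldots,x_n$ first. Put $a_0=1$ and $b_k=\Delta_{r_k}a_{l_k}$, and define $R\colon\sR^{n+1}\to\sR^{K+1}$ by $(Rw)_k=r_kw_{l_k}$. Then $t_\nu(b)$ is the class of $\tau_\nu$, and $t_\nu(R(1,z))=\ang{\gN_\nu}(z)$ for $z\in[0,1]^n$.

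Consider tables for $b$ with vectors in $R(\sR_{\geq0}^{n+1}\setminus\{0\})$, starting from the rows $(a_l,Re_l)$, $l=0,\ldots,n$. By Lemma~\ref{lem:real}, the proofs of Lemma~\ref{lem:split} and Proposition~\ref{prop:diff} apply to these tables, except that sizes of conflicts need not be integers. To repair this, before treating a form $\lambda$ let $m=\max_i|\lambda(p_i)|$, and replace each row with $\lambda(p_i)\neq0$ by
\[
(\Delta_{q_i}d_i,\ p_i/q_i),\qquad q_i=|\lambda(p_i)|/m.
\]
By Lemma~\ref{lem:real} the result is a table with no new overlaps. No form changes sign, so no conflict is created. The values of $\lambda$ now lie in $m\sZ$ and remain there under splits, so the descent terminates.

Thus~\eqref{eq:expand} holds for $t_1$, $t_2$, and all $x_l\ominus x_0$. Delete the rows with $d_i=0$. As in~\eqref{eq:zero}, $p_{il}\leq p_{i0}$ for $l\leq n$, so $p_i=u_iR(1,z_i)$ with $u_i>0$ and $z_i\in[0,1]^n$. Hence $t_1(p_i)=t_2(p_i)$ for all $i$, and $t_1(b)=t_2(b)$.
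\end{proof}

\section{Concluding remarks}\label{sec:end}

Zhang and B\"olcskei ask for a way to produce the derivation in Theorem~\ref{thm:main} without enumerating all derivations. The proof above gives one, once its two tests, $d_i\perp d_j$ and $d_i=0$, are replaced by bookkeeping. Mark all pairs of initial rows, including each row with itself, as overlapping, and after each split mark exactly the pairs that (S1)--(S3) permit. Unmarked pairs are then disjoint by explicit applications of Lemma~\ref{lem:perp}. This fact and (S1)--(S3) are all that Lemma~\ref{lem:split} and Proposition~\ref{prop:diff} use about overlaps. To reach~\eqref{eq:dnf} it suffices to delete the rows with $p_{il}>p_{i0}$ for some $l$, and for these the expansion of $x_l\ominus x_0$ derives $d_i=0$.

Every choice is now made from the marks and the integer vectors, and every equality used unfolds into applications of the axioms. Both formulae are thereby rewritten to the same sum~\eqref{eq:dnf}, and reversing one of the two derivations joins them. The table depends on the length bound $N$ and can be very large. We do not claim short derivations, nor a terminating and confluent rewriting system of the kind discussed in~\cite{ZB}.

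\appendix

\section{Proof of Lemma~\ref{lem:real}}\label{app:real}

\begin{proof}
Let $g$ be a map between MV algebras that preserves $\ominus$. Then $g(0)=g(0\ominus0)=0$. If $s=x+y$, then $g(y)=g(s)\ominus g(x)$ and $g(x)=g(s)\ominus g(y)=g(s)\wedge g(x)$, so $g(s)=g(x)+g(y)$ by Lemma~\ref{lem:sum}(a). By the first two axioms in~\eqref{eq:riesz}, $\Delta_rx$ is therefore additive in $x$ and in $r\in\sI$.

Any two decompositions of a number $r\geq0$ have a common refinement. Additivity in $r$ and regrouping thus show that $rx$ does not depend on the decomposition. For integer $r$ it has its earlier meaning, since $\Delta_1x=x$. The three identities follow, in order, by concatenating decompositions, by additivity in $x$, and from the third axiom in~\eqref{eq:riesz}.

If $x\perp z$, then $x=\Delta_qx+\Delta_{1-q}x$ and Lemma~\ref{lem:perp}(b) give $\Delta_qx\perp z$ for every $q$, and hence $rx\perp z$. Finally, let $rx=0$ with $r>0$, and put $q=\min\{r,1\}$. Then $\Delta_qx$ is a summand of $rx$ and vanishes by~\eqref{eq:cancel}, so $x=\frac1q(\Delta_qx)=0$.
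\end{proof}

\end{document}
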